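# One Triangle Inequality and One Linear Relation Explain the Phase Transition in Single-Cell Perturbation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Cells measured before and after an intervention come without labels linking the two populations. Jafari, Shakeri and Daneshmand (2026) showed that, under restricted isometry and temporal smoothness, the missing matching can be found in polynomial time below a critical time gap $\Delta$, and that finding it is NP-hard in the worst case above $\Delta$, even for linear transitions. We give a short, elementary proof of both statements. The first follows from one triangle inequality. The second is a direct reduction from PARTITION, using initial states that obey a single linear relation. The only external fact used is that PARTITION is NP-complete. The argument also extends tractability from $\Delta$ to $\sqrt n\,\Delta$, which is independent of the number $n$ of cells, and a small variation shows that this threshold is exact.

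## 1. Introduction

Learning a transition from unpaired snapshots requires deciding which output came from which input. The question is central to single-cell perturbation analysis, where the treated and untreated populations are recorded separately.

Jafari et al. (2026, Theorem 4.5) tie the difficulty of this question to the time between the snapshots. For short times, their proof optimizes over doubly stochastic matrices, uses the extreme points of that polytope, and compares upper and lower Frobenius-norm bounds. For long times, it imports a hardness theorem for shuffled regression, extracts a rank property from the proof of that theorem, and performs a second reduction.

We show that these steps can be dropped. **At short times, every cell is closer to its own initial state than to any other. At long times, the initial states can be chosen so that a matching fits a linear map exactly when it splits the observations into two halves with equal sums.** Appendix A turns these two sentences into a complete proof.

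The shorter argument also gives more. It removes the dependence of the trackable gap on $n$ for nonlinear transitions, as Jafari et al. conjectured. It also verifies both standing assumptions on the hard instances, which the original reduction leaves unchecked.

## 2. Related Work

Our proof draws on three lines of work.

**(1) Time-Driven Phase Transitions.** The model and the theorem are due to Jafari et al. (2026), whose proof is the only earlier one we know. We keep two of their devices: applying restricted isometry to a difference of basis vectors, and storing the hard responses in one coordinate.

**(2) Nearest-Neighbor Matching.** An error smaller than half the minimum distance can be corrected by choosing the nearest point. This principle is classical in coding theory (Hamming, 1950) and familiar in particle tracking (Crocker & Grier, 1996). Collier & Dalalyan (2016) and Kunisky & Niles-Weed (2022) analyze related rules under random noise. We only observe that the principle applies here.

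**(3) Shuffled Linear Regression.** Pananjady et al. (2016, Theorem 4) prove that deciding whether $y=\Pi Ax$ has a solution, with $\Pi$ an unknown permutation matrix, is NP-hard. Hsu et al. (2017) prove strong NP-hardness. The idea of encoding PARTITION by a balanced $\pm1$ relation and padding with zeros belongs to Pananjady et al. We use that idea, but neither theorem.

**Challenge.** The regression instances have to be converted into transitions between two populations in the same space. We avoid this conversion by taking the initial data matrix to be an orthogonal projection with a one-dimensional kernel. The transition matrix is then just the reordered matrix of observations, and each assumption takes a line to check.

## 3. Problem Statement

Let $x_1,\dots,x_n\in\mathbb R^d$ be the initial states and $y_1,\dots,y_n\in\mathbb R^d$ the states observed at time $t$. They form the columns of $X^{(0)}$ and $X^{(t)}$, respectively. The model is

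$$y_i=F_t(x_{\sigma(i)}),\qquad i\in[n], \tag{1}$$

where the permutation $\sigma$ and the maps $F_\tau:\mathbb R^d\to\mathbb R^d$, $\tau\ge0$, are unknown, and $F_0$ is the identity. We write $e_i$ for the standard basis vectors and $\|\cdot\|$ for the Euclidean and operator norms.

A recovery algorithm receives rational matrices $X^{(0)},X^{(t)}$ generated by (1), with $F$ in a specified class. If several solutions in that class explain the data, it may return any of them. This convention only strengthens a hardness result. Recovery is *NP-hard* if a polynomial-time recovery algorithm yields a polynomial-time algorithm for an NP-complete problem.

We say that $\sigma$ *fits* a matrix $W$ if $y_i=Wx_{\sigma(i)}$ for all $i$.

## 4. Computational Complexity Analysis

### 4.1. Assumptions

The two assumptions of Jafari et al. limit how fast cells move and how close together they start.

**Smooth dynamics.** Let $\Omega\subseteq\mathbb R^d$ be a state space containing the initial states.

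**Assumption 4.1** (Lipschitz Transition). *For a constant $L>0$ and all $\tau,\tau'\ge0$,*

$$\sup_{x\in\Omega}\|F_\tau(x)-F_{\tau'}(x)\|\le L|\tau-\tau'|.$$

The original statement leaves $\Omega$ implicit. Our tractability proof works for every choice, including $\mathbb R^d$. For linear maps, however, $\Omega=\mathbb R^d$ would allow only the identity. In Theorem 4.4 we therefore verify the assumption for the hard instances on the unit ball, which gives the operator-norm condition that Jafari et al. use for linear transitions in their Theorem B.1. Section 5 returns to $\Omega=\mathbb R^d$.

**Restricted isometry.** Only vectors with at most two nonzero entries are needed.

**Definition 4.2** ($(2,\delta)$-RIP; Candes & Tao, 2005). A matrix $A$ satisfies the $(2,\delta)$-RIP if every $2$-sparse vector $v$ obeys

$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2.$$

The least such $\delta$ is the *RIP constant* of $A$.

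**Example 4.3** (Projection onto a hyperplane). *Let $n=2m\ge4$, and let $s\in\mathbb R^n$ consist of $m$ entries $+1$ followed by $m$ entries $-1$. The orthogonal projection*

$$P=I-\tfrac1n ss^\top$$

*has RIP constant $2/n$. Indeed, $\|Pv\|^2=\|v\|^2-\langle s,v\rangle^2/n$, and $\langle s,v\rangle^2\le2\|v\|^2$ for $2$-sparse $v$, with equality at $v=e_1+e_2$.*

### 4.2. The Critical Time Gap

**Theorem 4.4.** *For $0\le\delta<1$ and $L>0$, put*

$$\Delta:=\sqrt{\frac{1-\delta}{2nL^2}},\qquad \Delta_\star:=\sqrt n\,\Delta=\sqrt{\frac{1-\delta}{2L^2}}.$$

- ***Trackable regime** ($t<\Delta$). Under the $(2,\delta)$-RIP for $X^{(0)}$ and Assumption 4.1, the permutation $\sigma$ is unique and can be found with $O(n^2d)$ arithmetic operations. The same holds for all $t<\Delta_\star$.*

- ***Untrackable regime** ($t>\Delta$). Recovering $\sigma$, or $F_t$, is NP-hard in the worst case, even for linear $F_t$. This holds at every prescribed time $t>0$, and on instances with $t>\Delta$ that satisfy both the RIP and Assumption 4.1 on the unit ball.*

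Appendix A contains the proof.

Since $\Delta_\star$ does not involve $n$, the first part proves the conjecture in Section 4.2 of Jafari et al. Theorem B.1 below shows that $\Delta_\star$ cannot be increased in general unless $\mathrm P=\mathrm{NP}$. That refinement is not needed for Theorem 4.4.

## 5. Alternative Views

The hardness statement of Jafari et al. can be read in several ways.

**Worst-case view.** Their main text attaches the assumptions only to the trackable regime. Their appendix restates the theorem with the assumptions in force throughout, and argues worst-case hardness. Theorem 4.4 covers both versions.

**Pointwise view.** One might ask for hardness to begin immediately after $\Delta$ with both assumptions retained. This is false unless $\mathrm P=\mathrm{NP}$, because the whole window $\Delta<t<\sqrt n\,\Delta$ is trackable. Theorem B.1 gives the correct pointwise statement: hardness holds for every fixed $\delta\in(0,1)$, $L>0$ and $t>\Delta_\star$.

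**Global view.** One might require Assumption 4.1 on all of $\mathbb R^d$. Our hard transitions have the form $x+(\tau/t)(W-I)x$ and satisfy the assumption on a compact convex set $\Omega$. Let $p(x)$ be the point of $\Omega$ nearest to $x$. Then $x+(\tau/t)(W-I)p(x)$ satisfies the assumption everywhere with the same $L$. It agrees with the linear map on $\Omega$, so it produces the same data.

## 6. Discussion and Limitations

The factor $1/\sqrt n$ in the original gap arises from adding the squared displacements of all cells and comparing the total with the separation of one pair. Treating cells one at a time removes both this loss and the assignment problem.

Like the original result, our hardness result concerns exact data in growing dimension, and it rests on PARTITION, which is only weakly NP-hard. It says nothing about typical biological data. Theorem B.1 takes $\Omega$ to be the convex hull of the initial states. We do not settle the boundary case $t=\Delta_\star$, or the exact threshold for linear maps when $\Omega$ is the unit ball.

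## A. Proof of Theorem 4.4 (The Critical Time Gap)

**Trackable regime: nearest neighbors.** Let $t<\Delta_\star$. The RIP applied to $e_j-e_k$ gives $\|x_j-x_k\|\ge\sqrt{2(1-\delta)}=2L\Delta_\star$ for $j\ne k$. Assumption 4.1 gives $\|y_i-x_{\sigma(i)}\|\le Lt$. Hence, for every $j\ne\sigma(i)$,

$$\|y_i-x_j\|\ge2L\Delta_\star-Lt>Lt\ge\|y_i-x_{\sigma(i)}\|.$$

So $x_{\sigma(i)}$ is the unique initial state nearest to $y_i$, and comparing the $n^2$ squared distances recovers $\sigma$. $\square$

**Untrackable regime: one linear relation.** PARTITION asks, given nonnegative integers $a_1,\dots,a_m$, whether $\sum_i\varepsilon_ia_i=0$ for some signs $\varepsilon_i\in\{\pm1\}$. It is NP-complete (Karp, 1972).

We may assume that $m\ge2$ and that the $a_i$ are not all zero. Rescale them to have sum $1$, put $n=d=2m$, and set $a_{m+1}=\dots=a_n=0$. With $P$ and $s$ from Example 4.3, construct in polynomial time the instance

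$$x_j=Pe_j,\qquad y_i=a_ie_1. \tag{2}$$

**Claim.** *For these $x_j$ and arbitrary $y_i\in\mathbb R^n$, a permutation $\sigma$ fits some matrix if and only if $\sum_is_{\sigma(i)}y_i=0$.*

*($\Rightarrow$).* If $\sigma$ fits $W$, the sum equals $WPs=0$.

*($\Leftarrow$).* Define $W$ by $We_{\sigma(i)}=y_i$. The hypothesis says $Ws=0$. Thus $WP=W$, and $Wx_{\sigma(i)}=y_i$. $\square$

For the instance (2), the condition in the Claim reads

$$\sum_{i=1}^m s_{\sigma(i)}a_i=0. \tag{3}$$

Every permutation that fits a matrix therefore solves PARTITION. Conversely, given a solution $\varepsilon$, let $\sigma_\varepsilon$ exchange $i$ and $m+i$ exactly when $\varepsilon_i=-1$. Then $s_{\sigma_\varepsilon(i)}=\varepsilon_i$ for $i\le m$, so $\sigma_\varepsilon$ satisfies (3) and fits the matrix $W$ built in the Claim.

**Checking the assumptions.** This $W$ has a single nonzero row, a rearrangement of $(a_1,\dots,a_n)$, so $\|W\|\le1$. For any prescribed $t>0$, the linear maps

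$$F_\tau=I+\frac{\tau}{t}(W-I) \tag{4}$$

have $F_0=I$ and $F_t=W$. They satisfy Assumption 4.1 with $L=2/t$ on the unit ball, which contains every $x_j$. The RIP constant is $\delta=2/n$ by Example 4.3, and $\Delta<1/L<t$. Thus every solvable PARTITION instance yields a valid input in the untrackable regime.

**Conclusion.** Run a recovery algorithm on (2) for its polynomial time bound, and accept exactly when it returns a permutation satisfying (3). This decides PARTITION. An algorithm returning the matrix of $F_t$ serves equally well, since pairing the vectors $F_t(x_j)$ with equal vectors $y_i$ produces a permutation that fits it. $\blacksquare$

## B. Sharpness of the Trackable Gap

Placing the observations near midpoints of pairs of initial states makes the same reduction tight.

**Theorem B.1** (Exact threshold). *Fix $\delta\in(0,1)$, $L>0$ and $t>\Delta_\star$. Recovery is NP-hard for linear transitions, even under the $(2,\delta)$-RIP and Assumption 4.1 on the convex hull of the initial states.*

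### B.1. Proof of Theorem B.1

**Construction.** Since $\sqrt{1-\delta}<\min\{1,\sqrt2\,Lt\}$, there are rational constants $\rho,\eta>0$ with

$$\sqrt{1-\delta}<\rho<1,\qquad \rho\left(\tfrac1{\sqrt2}+\eta\right)\le Lt.$$

Append zeros to the PARTITION instance until $n=2m$ satisfies $\rho^2(1-2/n)\ge1-\delta$, and then normalize and pad it as in Appendix A. Let $i'=i\pm m\in[n]$ be the partner of $i$, and define

$$c_i=\tfrac12(e_i+e_{i'}),\qquad x_j=\rho Pe_j,\qquad y_i=\rho\left(c_i+\frac{\eta a_i}{n}\,s\right).$$

By Example 4.3, $X^{(0)}$ satisfies the $(2,\delta)$-RIP. The Claim still applies, because scaling both populations by $\rho$ does not change which permutations fit which matrices. Note that $c_i\perp s$, so $Pc_i=c_i$.

**From a matching to a partition.** If $\sigma$ fits a matrix, then $\sum_is_{\sigma(i)}y_i=0$. Taking the inner product with $s$ gives (3).

**From a partition to a matching.** Given a solution $\varepsilon$, take $\sigma=\sigma_\varepsilon$. In $\sum_is_{\sigma(i)}y_i$, the equal vectors $c_i$ and $c_{i'}$ receive opposite signs, and the remaining terms cancel by (3). So $\sigma$ fits some $W$. Since $\sigma(i)\in\{i,i'\}$, we have $\|c_i-e_{\sigma(i)}\|=1/\sqrt2$, and therefore

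$$\|(W-I)x_{\sigma(i)}\|=\rho\left\|P(c_i-e_{\sigma(i)})+\frac{\eta a_i}{n}\,s\right\|\le\rho\left(\tfrac1{\sqrt2}+\eta\right)\le Lt.$$

By convexity, $\|(W-I)x\|\le Lt$ throughout the convex hull of the initial states, so the path (4) satisfies Assumption 4.1 there. A recovery algorithm now decides PARTITION exactly as in Appendix A. $\blacksquare$
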